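**A SHARP FIXED POINT THEOREM FOR UNIFORMLY ASYMPTOTICALLY REGULAR OPERATORS BEYOND ASYMPTOTIC PSEUDOCONTRACTIVITY**

Claude

*Autonomous unpublished manuscript*

Let $S$ be a continuous, uniformly asymptotically regular self-map of a nonempty bounded closed convex subset of a Hilbert space, and suppose that $\langle S^nx-S^ny,x-y\rangle\le k_n\|x-y\|^2$. Asymptotic pseudocontractivity requires $k_n\to1$. We prove that $S$ has a fixed point whenever $\liminf k_n<\frac12+\frac\pi4$, with no Lipschitz assumption. This constant is best possible, even among uniformly Lipschitz operators. Under the same regularity assumption, we also find the best constant for the $\kappa$-strictly pseudocontractive inequality, for every $\kappa\in[0,1)$.

Keywords: Fixed point, asymptotically pseudocontractive operator, uniform asymptotic regularity, one-sided Lipschitz condition, sharp constant.

MSC2020: 47H10, 47H09, 47H05.

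## 1. Introduction

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $Fix(S)$ is the set of fixed points of $S:C\to C$. We consider operators whose iterates satisfy

$$\langle S^nx-S^ny,x-y\rangle\le k_n\|x-y\|^2,\quad\forall x,y\in C. \tag{1}$$

If $k_n\to1$, then $S$ is asymptotically pseudocontractive. This class was introduced by Schu [12] and contains the asymptotically nonexpansive operators of Goebel and Kirk [4].

Many methods have been proposed for approximating fixed points of such operators, see, e.g., [2, 12, 13]. Yao and Zhu [13] couple the fixed point problem with two variational inequalities. They assume that $S$ is uniformly Lipschitz, that $\sum(k_n-1)<\infty$, and that a solution exists. Their analysis uses a demiclosedness principle of Zhou [14]. Zhou also proved that a uniformly Lipschitz asymptotically pseudocontractive operator on $C$ has a fixed point if it is *uniformly asymptotically regular*, that is,

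$$\lim_{n\to\infty}\ \sup_{x\in C}\|S^{n+1}x-S^nx\|=0. \tag{2}$$

Condition (2) alone does not give a fixed point, as Lin [9] showed.

For ordinary Lipschitz constants, it has been known since [5] that existence persists beyond the value $1$. Lifshitz [8] obtained fixed points when $\sup_n\mathrm{Lip}(S^n)<\sqrt2$, and Baillon [1] gave a fixed point free example with constant $\pi/2$. For asymptotically regular operators, $\liminf\mathrm{Lip}(S^n)<\sqrt2$ suffices ([6]). See [7] for recent work on Hölder–Lipschitz conditions. These arguments estimate $\|S^nx-S^ny\|$, which (1) does not control. The tools of [14] are also unavailable when $k_n$ stays above $1$, because demiclosedness and the convexity of $Fix(S)$ can both fail (Remark 3.1).

In this paper we determine how large the constants $k_n$ may be in Zhou's existence theorem. For continuous $S$ satisfying (1) and (2), we show that

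$$\liminf_{n\to\infty}k_n<\frac12+\frac\pi4=1.2853\ldots\quad\Longrightarrow\quad Fix(S)\ne\emptyset, \tag{3}$$

and that no larger constant has this property. We treat at the same time the strictly pseudocontractive inequalities introduced for iterates by Liu [10].

For existence, we use a change of variables of Minty type [11] to construct short paths inside $S^n(C)$, and compare their length with that of a quarter circle. For sharpness, we construct a sequence of maps onto parts of the unit sphere of $\ell^2$, and then a single operator whose iterates pass near all of them. The construction draws on Baillon's example [1] and on the slow motion used by Lin [9].

Uniform asymptotic regularity is essential to our proof. We do not determine the best constant without it, and we do not decide the case of equality in (3).

## 2. Preliminaries

Fix $\kappa\in[0,1]$. For $a\ge1$, an operator $T$ from a subset of $H$ into $H$ is called

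- *$(a,\kappa)$-pseudocontractive* if, for all $x,y$ in its domain,
$$\|Tx-Ty\|^2\le a\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2. \tag{4}$$

An operator $S:C\to C$ is called

- *uniformly Lipschitz* if $\sup_n\mathrm{Lip}(S^n)<\infty$.

Let $a_n(S)$ be the least $a\ge1$ for which $S^n$ is $(a,\kappa)$-pseudocontractive, with $a_n(S)=\infty$ if there is none. For $\kappa=1$, inequality (4) for $S^n$ is the same as (1) with $a=2k_n-1$.

Set
$$K(a)=\frac{a}{\sqrt{\kappa+(1-\kappa)a}}.$$
This function is continuous and strictly increasing on $[1,\infty)$, and $K(1)=1$. It takes the value $\pi/2$ at

$$a^*=\frac{\pi^2}{8}(1-\kappa)+\sqrt{\frac{\pi^4}{64}(1-\kappa)^2+\frac{\pi^2}{4}\kappa}. \tag{5}$$

**Lemma 2.1** ([3]). *Let $T:C\to C$ be continuous, and suppose that $\langle Tx-Ty,x-y\rangle\le k\|x-y\|^2$ on $C$ for some $k<1$. Then $T$ has exactly one fixed point.*

**Lemma 2.2.** *Let $a\ge1$, $\lambda=\kappa/(a+\kappa)$ and $c=(1-\lambda)/K(a)$. Then $0\le\lambda\le c$, and for all $g,h\in H$,*

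$$\|g\|^2\le a\|h\|^2+\kappa\|h-g\|^2\quad\Longleftrightarrow\quad c\|g\|\le\|h-\lambda g\|. \tag{6}$$

*For fixed $h$, the vectors $g$ satisfying (6) form a closed convex set, and each of them satisfies $\lambda\langle g,h\rangle\le\frac12\|h\|^2$.*

*Proof.* A computation gives $c^2-\lambda^2=(1-\kappa)/(a+\kappa)\ge0$. On expanding the squares, both inequalities in (6) become
$$(c^2-\lambda^2)\|g\|^2+2\lambda\langle g,h\rangle\le\|h\|^2.$$
All the assertions follow. □

**Lemma 2.3.** *Let $T:C\to C$ be continuous and $(a,\kappa)$-pseudocontractive. Then there is a $K(a)$-Lipschitz operator $G:C\to T(C)$ such that $\|Gu-u\|\le2\|Tu-u\|$ for all $u\in C$.*

*Proof.* Take $\lambda$ and $c$ from Lemma 2.2. For $u\in C$, the operator $x\mapsto(1-\lambda)u+\lambda Tx$ satisfies the hypotheses of Lemma 2.1 with $k=\frac12$. Let $Ju$ be its fixed point and set $Gu=TJu$. Then $Ju-\lambda Gu=(1-\lambda)u$.

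Applying (6) to the points $Ju$ and $Jv$, we get
$$c\|Gu-Gv\|\le(1-\lambda)\|u-v\|,$$
so $G$ is $K(a)$-Lipschitz. Applying (6) to $Ju$ and $u$, we get $c\|Gu-Tu\|\le\lambda\|Tu-u\|$. Since $\lambda\le c$, the last assertion follows. □

**Lemma 2.4.** *Let $T:C\to H$, and let $\{\Omega_j\}$ be closed subsets of $C$ such that each segment in $C$ is covered by finitely many of them. If $T$ is $(a,\kappa)$-pseudocontractive on every $\Omega_j$, then it is so on $C$. The same holds for the property of being $L$-Lipschitz.*

*Proof.* Consider a segment $x+th$, $0\le t\le1$. Its parameter interval is covered by finitely many closed sets $I_j=\{t\in[0,1]:x+th\in\Omega_j\}$.

Put $t_0=0$. If $t_i<1$, some $I_j$ contains points converging to $t_i$ from the right, and hence contains $t_i$. Put $t_{i+1}=\max I_j>t_i$. No set is used twice, so we reach $1$ in finitely many steps.

Now $T(x+h)-Tx$ is a convex combination of the vectors
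$$\frac{T(x+t_{i+1}h)-T(x+t_ih)}{t_{i+1}-t_i}.$$
Each of these satisfies (6), or has norm at most $L\|h\|$, respectively. Both conditions define convex sets. □

## 3. Main results

We first prove existence. Assume that $S:C\to C$ satisfies

(C1): $S$ is continuous;

(C2): $S$ is uniformly asymptotically regular;

(C3): $\underline a:=\liminf_{n\to\infty}a_n(S)<a^*$, where $a^*$ is given by (5).

**Theorem 3.1.** *Under (C1)–(C3), $Fix(S)\ne\emptyset$. Moreover, for every $z\in C$,*

$$\operatorname{dist}(z,Fix(S))\le\frac{\pi\sqrt{1+K(\underline a)^2}}{\pi-2K(\underline a)}\ \lim_{n\to\infty}\operatorname{dist}(z,S^n(C)). \tag{7}$$

*Proof.* The sets $S^n(C)$ decrease, so
$$d(z)=\lim_{n\to\infty}\operatorname{dist}(z,S^n(C))$$
exists and is a $1$-Lipschitz function of $z$. By (C2), the numbers $\delta_n=\sup\{\|Sy-y\|:y\in S^n(C)\}$ tend to zero. Together with (C1), this shows that $d(z)=0$ implies $Sz=z$. Since $S^n(C)$ is invariant under $S$, we also have

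$$\|S^my-y\|\le m\delta_n,\quad\forall y\in S^n(C),\ m\ge1. \tag{8}$$

Fix $a\in(\underline a,a^*)$, put $K=K(a)<\pi/2$, and fix $\omega\in(2K/\pi,1)$. Choose an integer $N$ so large that

$$2N\arcsin\frac{K}{2\omega N}<\frac\pi2. \tag{9}$$

The set $\mathbb M=\{m:a_m(S)\le a\}$ is infinite. For $m\in\mathbb M$, let $G_m:C\to S^m(C)$ be the $K$-Lipschitz operator which Lemma 2.3 associates with $S^m$.

We claim that for every $z\in C$ there is $z'\in C$ with

$$d(z')\le\omega\,d(z)\quad\text{and}\quad\|z'-z\|\le\sqrt{1+K^2}\,d(z). \tag{10}$$

Choose $u_n\in S^n(C)$ with $\|u_n-z\|\to d(z)$. Along a subsequence, $u_n\rightharpoonup\bar z\in C$ and $\|u_n-\bar z\|\to r$, where

$$r^2+\|\bar z-z\|^2=d(z)^2. \tag{11}$$

If $r=0$, take $z'=\bar z$. Suppose that $r>0$. For each $m\in\mathbb M$, choose a term $v_m=u_n$ of this subsequence, with $n\ge m$ so large that

$$m\delta_n\le\frac1m\quad\text{and}\quad|\langle v_m-\bar z,G_m\bar z\rangle|\le\frac1m. \tag{12}$$

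Define
$$y_m^i=G_m\Big(\bar z+\frac iN(v_m-\bar z)\Big)\in S^m(C),\quad 0\le i\le N.$$
Pass to a subsequence in $m$ such that, for every $i$, we have $y_m^i\rightharpoonup b_i\in C$ and the vectors $\xi_m^i=y_m^i-b_i$ satisfy $\|\xi_m^i\|\to r_i$. Then $d(b_i)\le r_i$.

By Lemma 2.3, (8) and (12), $\|y_m^N-v_m\|\le2/m$. Hence $b_N=\bar z$ and

$$\langle\xi_m^N,\xi_m^0\rangle=\langle v_m-\bar z,G_m\bar z-b_0\rangle+o(1)\to0. \tag{13}$$

Subtracting the weak limit from a weakly convergent sequence does not increase the upper limit of its norms. The Lipschitz bound for $G_m$ therefore gives

$$\limsup_{m\to\infty}\|\xi_m^{i+1}-\xi_m^i\|\le\frac{Kr}{N}. \tag{14}$$

Suppose that $r_i>\omega r$ for all $i$. The angle $\phi$ between nonzero vectors $\xi,\xi'$ satisfies
$$4\|\xi\|\|\xi'\|\sin^2(\phi/2)\le\|\xi-\xi'\|^2.$$
By (14) and the triangle inequality for angles, the upper limit of the angle between $\xi_m^0$ and $\xi_m^N$ is at most the left side of (9). By (13), this angle tends to $\pi/2$, a contradiction.

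Thus $r_i\le\omega r$ for some $i$. Take $z'=b_i$. Then $d(z')\le\omega d(z)$, and $\|b_i-\bar z\|\le\liminf_m\|y_m^i-y_m^N\|\le Kr$. By (11),
$$\|z'-z\|\le Kr+\|\bar z-z\|\le\sqrt{1+K^2}\,d(z).$$
This proves (10).

Iterating (10) gives a Cauchy sequence. Its limit is a zero of $d$, hence a fixed point, and lies within $\sqrt{1+K^2}\,d(z)/(1-\omega)$ of $z$. Letting $\omega\downarrow2K/\pi$ and then $a\downarrow\underline a$, we obtain (7). □

Next we show that $a^*$ cannot be increased.

**Theorem 3.2.** *Let $\kappa\in[0,1]$ and $a>a^*$, and let*
$$C=\{x\in\ell^2:\|x\|\le1,\ x_i\ge0\text{ for all }i\}.$$
*There is a uniformly Lipschitz, uniformly asymptotically regular operator $S:C\to C$ such that $\liminf_n a_n(S)\le a$ and $Fix(S)=\emptyset$.*

*Proof.* Let $\lambda$ and $c$ be the numbers which Lemma 2.2 associates with $a^*$, so that $c=2(1-\lambda)/\pi$. Put
$$\sigma=c+\lambda,\qquad R(\theta)=c\theta+\lambda\sin\theta.$$
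Since $0\le\lambda\le c$, we have $c>1/3$ and $3/5<\sigma\le1$. The function $R$ maps $[0,\pi/2]$ increasingly onto $[0,1]$. On this interval $R'$ is nonincreasing and

$$c\le R'(\theta)\le\sigma,\qquad\sigma\sin\theta\le R(\theta)\le\sin\theta. \tag{15}$$

Write $\Theta=R^{-1}$ and $\psi(\alpha)=R(\alpha)/\sin\alpha$, with $\psi(0)=\sigma$. Then $\sigma\le\psi\le1$, and $\psi$ is a smooth function of $\cos\alpha$.

Fix $\eta\in(0,1/10]$, to be chosen at the end. Set
$$\eta_l=2^{-l}\eta,\qquad\Lambda_l=\prod_{i=1}^l(1+2\eta_i)^2,\qquad\Lambda=e^{4\eta},$$
so that $\Lambda_l\le\Lambda<2$. The letter $D$ denotes positive constants which may change from line to line but do not depend on $\eta$ or on any index.

**Step 1. Maps onto the sphere.** Let $\{e_i\}$ be the standard basis of $\ell^2$, and put
$$C_l=\{x\in C:x_1=\dots=x_l=0\},\qquad\Sigma_l=\{x\in C_{l-1}:\|x\|=1\},$$
where $C_0=C$. Define $B_l:C_l\to\Sigma_l$ by
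$$B_l(z)=\cos\Theta(\|z\|)\,e_l+\sin\Theta(\|z\|)\frac z{\|z\|},\qquad B_l(0)=e_l.$$
This is a bijection. Since $\Theta$ extends to a smooth odd function, the first and second derivatives of $B_l$ are bounded by $D$.

Choose a smooth concave nondecreasing function $M$ on $\mathbb R$ such that $M(s)=s$ for $s\le1$ and $M$ is constant for $s\ge2$. For $\nu\ge0$, set
$$M_l(\nu)=1+\eta_lM\Big(\frac{\nu-1}{\eta_l}\Big),\qquad p_l(\nu)=M_l(\nu)-\nu M_l'(\nu),\qquad q_l(\nu)=M_l'(\nu).$$
By concavity,

$$M_l(\nu)\le\min\{\nu,1+2\eta_l\},\qquad p_l,q_l\ge0,\qquad1\le p_l+q_l\le1+2\eta_l. \tag{16}$$

Also, $M_l(\nu)=\nu$ and $(p_l,q_l)=(0,1)$ for $\nu\le1+\eta_l$, while $q_l=0$ for $\nu\ge1+2\eta_l$.

Write a nonzero $z\in C_{l-1}$ as

$$z=\rho(\cos\alpha\,e_l+\sin\alpha\,u),\qquad\rho=\|z\|,\quad0\le\alpha\le\frac\pi2,\quad u\in\Sigma_{l+1}. \tag{17}$$

Put $\nu=\psi(\alpha)/\rho$ and define
$$E_l(z)=M_l(\nu)\,\rho\sin\alpha\;u,\qquad E_l(0)=0.$$
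By (16), $\|E_l(z)\|\le R(\alpha)$, so $E_l$ maps $C_{l-1}$ continuously into $C_l$. If $\rho=1$, then $\nu\le1$ and $E_l(z)=R(\alpha)u$. Therefore

$$E_l|_{\Sigma_l}=B_l^{-1},\qquad E_l(y)=B_l(y)=y\quad\text{for }y\in\Sigma_{l+1}. \tag{18}$$

Finally, set
$$Z_l=E_l\circ\dots\circ E_1:C\to C_l,\qquad P_l=B_l\circ Z_l:C\to\Sigma_l.$$

**Step 2. The main estimate.** We show that $Z_l$ is $\Lambda$-Lipschitz, and that $\Lambda^{-1}P_l$ is $3$-Lipschitz and $(a^*,\kappa)$-pseudocontractive. By continuity, it is enough to work on the dense convex set of points of $C$ with all coordinates positive.

For such an $x$, let $N_l=(\sum_{i>l}x_i^2)^{1/2}$ and $u=N_l^{-1}\sum_{i>l}x_ie_i$. Then $Z_l(x)=\rho_lu$, where $\rho_l$ is a smooth function of $(x_1,\dots,x_l,N_l)$. Indeed, $\rho_0=N_0$, and if $(x_l,N_l)=N_{l-1}(\cos\alpha,\sin\alpha)$, then

$$\rho_l=\varrho\,M_l\big(R(\alpha)/\varrho\big),\qquad\varrho=\rho_{l-1}\sin\alpha. \tag{19}$$

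Let $\Gamma_l\in\mathbb R^{l+1}$ be the gradient of $\rho_l$ in these variables, and identify $\mathbb R^{l+1}$ with the span of $e_1,\dots,e_l,u$. Put
$$\theta=\Theta(\rho_l),\qquad v=-\sin\theta\,e_l+\cos\theta\,u.$$
Since $\rho_l\le R(\alpha)$, we have $\theta\le\alpha$. We prove by induction that

$$\rho_l\le\Lambda_lN_l,\qquad\|\Gamma_l\|\le\Lambda_l,\qquad c\|\Gamma_l\|+\lambda\langle\Gamma_l,v\rangle\le\Lambda_lR'(\theta). \tag{20}$$

The first two inequalities hold for $l=0$, and only these two are needed at the next index.

The first inequality for $l$ follows from (16) and (19). For the others, use the orthonormal basis
$$e_1,\ \dots,\ e_{l-1},\quad\cos\alpha\,e_l+\sin\alpha\,u,\quad-\sin\alpha\,e_l+\cos\alpha\,u.$$
In this basis, $v=(0,\dots,0,\sin(\alpha-\theta),\cos(\alpha-\theta))$. Differentiating (19) gives $\Gamma_l=p_lU+q_lV$, where $p_l,q_l$ are evaluated at $R(\alpha)/\varrho$ and
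$$U=\nabla\varrho=\Big(\sin\alpha\,\Gamma_{l-1},\ \frac{\rho_{l-1}}{N_{l-1}}\cos\alpha\Big),\qquad V=\nabla(R(\alpha))=\Big(0,\ \frac{R'(\alpha)}{N_{l-1}}\Big).$$

The induction hypothesis and $0\le\theta\le\alpha\le\pi/2$ give $\|U\|\le\Lambda_{l-1}$ and
$$\langle U,v\rangle\le\Lambda_{l-1}\big(\sin\alpha\sin(\alpha-\theta)+\cos\alpha\cos(\alpha-\theta)\big)=\Lambda_{l-1}\cos\theta.$$
Hence

$$c\|U\|+\lambda\langle U,v\rangle\le\Lambda_{l-1}R'(\theta). \tag{21}$$

The vector $V$ matters only when $q_l>0$. In that case $R(\alpha)\le(1+2\eta_l)\varrho$, so (15) gives $\sigma\le(1+2\eta_l)\Lambda_{l-1}N_{l-1}$. Since $R'(\alpha)\le R'(\theta)$,

$$c\|V\|+\lambda\langle V,v\rangle\le\sigma\|V\|\le(1+2\eta_l)\Lambda_{l-1}R'(\theta). \tag{22}$$

In particular, $\|V\|\le(1+2\eta_l)\Lambda_{l-1}$. Together with $p_l+q_l\le1+2\eta_l$, these estimates prove (20).

Now let $h\in\ell^2$. Write $h=\bar h+h^\perp$, where $\bar h$ lies in the span of $e_1,\dots,e_l,u$ and $h^\perp$ is orthogonal to it. Then
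$$Z_l'(x)h=\langle\Gamma_l,\bar h\rangle u+\frac{\rho_l}{N_l}h^\perp,$$
so $Z_l$ is $\Lambda$-Lipschitz. Since $P_l(x)=\cos\theta\,e_l+\sin\theta\,u$, we also have
$$g:=\Lambda^{-1}P_l'(x)h=\langle b,\bar h\rangle v+\beta h^\perp,\qquad b=\frac{\Gamma_l}{\Lambda R'(\theta)},\quad\beta=\frac{\sin\theta}{\Lambda N_l}.$$
By (15) and (20),
$$\|b\|\le\frac1c,\qquad c\|b\|\le1-\lambda\langle b,v\rangle,\qquad0\le\beta\le\frac1\sigma.$$
Thus $\|g\|\le3\|h\|$. With $\zeta=\langle b,\bar h\rangle$, we get
$$\|b\|\,\|\bar h-\lambda\zeta v\|\ge|\langle b,\bar h-\lambda\zeta v\rangle|=|\zeta|(1-\lambda\langle b,v\rangle)\ge c|\zeta|\,\|b\|.$$
So $c|\zeta|\le\|\bar h-\lambda\zeta v\|$, which also holds trivially if $b=0$. Moreover, $c\beta\le1-\lambda\beta$. Adding the squares of the two orthogonal components gives
$$c\|g\|\le\|h-\lambda g\|.$$
Integration along segments, with the convexity assertion of Lemma 2.2, completes Step 2.

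**Step 3. A flow along the fibres of $E_l$.** On the cone generated by $C_{l-1}$, use the notation (17) to define
$$X_l(z)=p_l(\nu)\,e_l+q_l(\nu)\frac{R'(\alpha)}{\rho^2}\,z.$$
If $\rho\le1/2$, then $\nu>1+2\eta_l$, so $X_l$ is constant there and extends to $z=0$. Thus $X_l$ is smooth and $\|X_l\|\le3$. Its flow $\varphi^l_s$, $s\ge0$, preserves the cone and decreases no coordinate.

The map $E_l$ is constant along this flow. Indeed, $u$ does not change, and with $r=\rho\sin\alpha$ we have $\|E_l(z)\|=rM_l(R(\alpha)/r)$ and
$$\dot r=q_lR'(\alpha)\frac{\sin\alpha}{\rho},\qquad\dot\alpha=-p_l\frac{\sin\alpha}\rho.$$
Hence the derivative of $\|E_l(z)\|$ is $p_l\dot r+q_lR'(\alpha)\dot\alpha=0$. On the invariant ray $r=0$, the map $E_l$ vanishes.

Put $w=1/\nu=\rho/\psi(\alpha)$, so that $\rho\le w\le\rho/\sigma$. For $0<\rho\le1$,

$$\dot w=p_l\frac{R'(\alpha)}{\psi(\alpha)^2}+q_l\frac{R'(\alpha)\,w}{\rho^2}\ge c(p_l+q_l)\ge c. \tag{23}$$

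So the trajectory of each $z\in C_{l-1}$ reaches $\Sigma_l$. The time $\tau_l(z)$ which this takes satisfies

$$\frac{1-\|z\|}3\le\tau_l(z)\le\frac1{c\sigma}<5. \tag{24}$$

By (18) and the invariance of $E_l$, the point of arrival is $B_l(E_l(z))$.

The derivative of $X_l$ is bounded by $D/\eta_l$ in the layer $1+\eta_l\le\nu\le1+2\eta_l$, and by $D$ elsewhere. This layer lies in the unit ball, so by (23) a trajectory spends time at most $\eta_l/c$ in it. Gronwall's inequality for the variational equation then shows that $\varphi_s^l$ is $D$-Lipschitz on $C_{l-1}$ for $0\le s\le5$.

In the shell $(1+\eta_l)^{-1}\le\rho\le1$, the flow is radial and $\dot\rho\ge c$. If $z,z'$ are close and $\tau_l(z)\le\tau_l(z')$, then at time $\tau_l(z)$ the trajectory of $z'$ lies in this shell, within $D\|z-z'\|$ of the sphere. Hence $\tau_l$ is locally $D$-Lipschitz. It is therefore $D$-Lipschitz on the convex set $C_{l-1}$.

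**Step 4. Definition of $S$.** Set
$$\varepsilon_l=2^{-l^2},\qquad m_l=10\cdot2^{(l-1)^2},\qquad t_l(x)=\sum_{i=1}^{l-1}\frac{\tau_{i+1}(Z_i(x))}{\varepsilon_i}.$$
By Steps 2 and 3,

$$0\le t_l(x)\le m_l,\qquad\mathrm{Lip}(t_l)\le Dm_l,\qquad\varepsilon_lm_l=20\cdot4^{-l}. \tag{25}$$

We have $t_l(x)\to\infty$ for each $x\in C$. If $x$ has finite support, then $Z_i(x)=0$ for large $i$, and (24) applies. Otherwise, the tail norms $N_i$ are positive and tend to zero, and (15) gives $\|Z_i(x)\|\le N_i/N_{i-1}$. Thus $\sum_i(1-\|Z_i(x)\|)=\infty$, and (24) applies again.

Define a curve $\gamma_x:[0,\infty)\to C$ by

$$\gamma_x(t)=B_l\Big(\varphi^{l+1}_{\varepsilon_l(t-t_l(x))}(Z_l(x))\Big),\qquad t_l(x)\le t\le t_{l+1}(x). \tag{26}$$

The $l$-th piece starts at $P_l(x)$. By Step 3 and (18), it ends at $P_{l+1}(x)$. So the pieces fit together.

Let $y=\gamma_x(t)=B_l(z)$ be a point of the $l$-th piece. By (18), $Z_i(y)=y$ for $i<l$, whence $t_l(y)=0$. Also $Z_l(y)=z$, and $Z_{l+1}(y)=Z_{l+1}(x)$ because $E_{l+1}$ is constant along the flow. It follows that $\gamma_y(t')=\gamma_x(t+t')$ for all $t'\ge0$. Thus the operator
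$$Sx=\gamma_x(1)$$
satisfies $S^nx=\gamma_x(n)$ for all $n\ge1$.

For $t\ge m_l$, the curve $\gamma_x$ lies in $\Sigma_l$ and has speed at most $D\varepsilon_l$. Hence $S$ is uniformly asymptotically regular. A fixed point would belong to $\bigcap_l\Sigma_l$, which is empty.

**Step 5. Estimates for the iterates.** Fix $n$, and consider the closed sets
$$\Omega_j=\{x\in C:t_j(x)\le n\le t_{j+1}(x)\}.$$
The continuous functions $t_j$ increase to infinity, so finitely many $\Omega_j$ cover any given segment. On $\Omega_j$,
$$S^nx=B_j\big(\varphi^{j+1}_{s(x)}(Z_j(x))\big),\qquad s(x)=\varepsilon_j(n-t_j(x))\in[0,5].$$
By (25), $s$ is $D4^{-j}$-Lipschitz. Steps 1–3 now show that $S^n$ is $D$-Lipschitz on each $\Omega_j$. By Lemma 2.4, $S$ is uniformly Lipschitz.

Now take $n=m_l$. By (25), the sets $\Omega_j$ with $j\ge l$ already cover $C$, and $s(x)\le20\cdot4^{-j}$ on such a set. There we have
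$$S^nx-P_j(x)=\int_0^{s(x)}\big(B_j'X_{j+1}\big)\big(\varphi^{j+1}_t(Z_j(x))\big)\,dt.$$
While the trajectories remain in the unit ball, the integrand is bounded by $D$ and is $(D/\eta_{j+1})$-Lipschitz in $x$. Consequently, $S^n-P_j$ is Lipschitz on $\Omega_j$ with constant at most
$$D\big(4^{-j}/\eta_{j+1}+4^{-j}\big)\le D2^{-l}/\eta.$$

Let $x,y\in\Omega_j$ and $h=x-y$, and put $g=\Lambda^{-1}(P_j(x)-P_j(y))$. By Step 2,
$$\|g\|^2\le a^*\|h\|^2+\kappa\|h-g\|^2,\qquad\|g\|\le3\|h\|.$$
By the preceding estimate,
$$\|S^nx-S^ny-g\|\le\delta\|h\|,\qquad\delta=3(e^{4\eta}-1)+D2^{-l}/\eta.$$
Hence $S^n$ is $(a^*+D(\delta+\delta^2),\kappa)$-pseudocontractive on each $\Omega_j$ with $j\ge l$. By Lemma 2.4, it is so on $C$. Letting $l\to\infty$, we find
$$\liminf_{n\to\infty}a_n(S)\le a^*+D\eta.$$
Choosing $\eta$ small enough finishes the proof. □

For $\kappa=1$, we have $a^*=\pi/2$ and $a=2k-1$. Theorems 3.1 and 3.2 then give the sharp form of the existence theorem of [14].

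**Corollary 3.1.** *Let $S:C\to C$ be continuous and uniformly asymptotically regular. If (1) holds with*
$$\liminf_{n\to\infty}k_n<\frac12+\frac\pi4,$$
*then $S$ has a fixed point. The constant cannot be increased, even if $S$ is also assumed to be uniformly Lipschitz.*

For $\kappa=0$, we have $a^*=\pi^2/4$, and we obtain the following.

**Corollary 3.2.** *Let $S:C\to C$ be continuous and uniformly asymptotically regular. If $\liminf_n\mathrm{Lip}(S^n)<\pi/2$, then $S$ has a fixed point. The constant cannot be increased, even if $S$ is also assumed to be uniformly Lipschitz.*

**Remark 3.1.** The convexity and demiclosedness conclusions of [14] do not extend to any constant greater than $1$. Let $B$ be the closed unit ball of $\ell^2$, let $0<\varepsilon<1$, and define
$$S(x,t)=(x,\varepsilon\|x\|),\qquad(x,t)\in B\times[0,1].$$
Then $S^n=S$, so (2) holds, and (1) holds with $k_n=\sqrt{1+\varepsilon^2}$. The set $Fix(S)$ is not convex. The fixed points $(e_i,\varepsilon)$ converge weakly to $(0,\varepsilon)$, which is not fixed, so $I-S$ is not demiclosed at zero.
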